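# Tight Sample Complexity for Misspecified Low-Rank Adaptation: A Sharp Threshold at Twice the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank Adaptation (LoRA) learns an update of a $d\times d$ weight matrix at rate $rd/n$ when the ideal update has rank at most $r$. This paper determines what remains of that rate when the ideal update is arbitrary and the goal is to match the best rank-$r$ adapter. The setting is Gaussian trace regression. In the worst case over the input covariance, the minimax regret of estimators of rank $k$ is $\Theta(\sqrt{rd/n})$ for every $r\le k\le 2r-1$, and $\Theta(rd/n)$ for every $k\ge2r$. Thus the first $r-1$ additional ranks gain at most a constant factor, and the next one restores the fast rate. The lower bound comes from a construction in which the single condition "rank at most $2r-1$" enforces order $rd$ Boolean constraints. For isotropic inputs the transition is gradual: at rank $r+s\le 2r$ the minimax regret is of order $rd/n+\min\{r/\sqrt n,\ r^2d/(sn)\}$. These rates are tight up to absolute constants.

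**Keywords:** Low-rank adaptation, Misspecification, Minimax bounds, Oracle inequalities, Rank selection

## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen matrix $W_0\in\mathbb R^{d\times d}$ by adding a matrix of small rank. Arunan (2026) studies its sample complexity when the ideal update has rank at most $r$, and gives upper and lower bounds of order $rd/n$ up to a logarithm. Section 9.3 of that paper asserts that, for other targets, the upper bound persists once the approximation error is added.

That extension would say that the best rank-$r$ adapter can be matched to within $\tilde O(rd/n)$ whatever the target. The rank-$r$ matrices are not a convex set, and estimators confined to a non-convex class typically lose the fast rate (Lee et al., 1998). Combining two members of the class restores it (Audibert, 2007), but this doubles the size of the adapter. How much of the doubling is needed, and what does a smaller increase achieve?

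### 1.1 Contributions

The *regret* of an adapter is its risk minus that of the best rank-$r$ adapter.

**Theorem 1 (Upper bound).** For every input covariance, rank $r$ suffices for regret $O(\sqrt{rd/n})$, and rank $2r$ suffices for regret $O(rd/n)$.

**Theorem 2 (Lower bound).** There is a covariance under which every estimator of rank at most $2r-1$ has worst-case regret $\Omega(\sqrt{rd/n})$. This is the main result.

**Theorem 3 (Isotropic inputs).** For the isotropic design used by Arunan (2026), the minimax regret is determined at every rank between $r$ and $2r$. At rank $r$ it is of order $rd/n+r/\sqrt n$, so the asserted extension already fails in that model.

### 1.2 Practical implications

Matching the best rank-$r$ adapter to accuracy $\alpha$ takes, in the worst case, order $rd/\alpha^2$ samples at rank $2r-1$ and order $rd/\alpha$ samples at rank $2r$. No regularizer or training procedure removes this gap. For well-conditioned inputs, increasing the rank by any fixed fraction is enough for the fast rate.

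### 1.3 Techniques and novelty

Theorem 1 applies known methods and is included to show that Theorem 2 is tight. A lower bound of order $1/\sqrt n$ at rank $2r-1$ is also easy (Section 4). The difficulty is the factor $\sqrt{rd}$.

To obtain it, order $rd$ scalar squaring operations are packed into one $d\times d$ matrix. A rank bound of $2r-1$ gives weak control of each operation and exact control of a single scalar. The operations are chained so that the exact control propagates through all of them. They iterate an expanding quadratic map, whose orbits realize every sign pattern. Section 8 credits the classical ingredients.

### 1.4 Paper organization

Sections 2 and 3 give the model and the theorems, and Section 4 works through a small example. Sections 5–7 contain the proofs. Sections 8 and 9 cover related work and limitations. Appendix A shows that the hard covariance has to be badly conditioned.

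## 2 Preliminaries and Setup

### 2.1 Notation

Let $V_k$ be the set of real $d\times d$ matrices of rank at most $k$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Throughout,
$$r\ge1,\qquad d\ge5r,\qquad n\ge rd .$$

### 2.2 Statistical setup

After subtracting the known contribution of $W_0$, the data are $n$ independent copies of
$$y=\langle X,\Theta\rangle+\xi,\qquad X\sim N(0,\Sigma),\quad \xi\sim N(0,1),$$
with $X$ and $\xi$ independent. Here $\Sigma$ is a positive definite operator on $\mathbb R^{d\times d}$, with condition number $\kappa$. Write $\|\Delta\|_\Sigma^2=\mathbb E\langle X,\Delta\rangle^2$. Every inner product on $\mathbb R^{d\times d}$ arises in this way. The target $\Theta$ has arbitrary rank and satisfies $\|\Theta\|_\Sigma\le1$.

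Under squared loss, the regret and its minimax value at output rank $k$ are
$$\mathcal E(\Delta)=\|\Delta-\Theta\|_\Sigma^2-\min_{A\in V_r}\|A-\Theta\|_\Sigma^2,\qquad
\mathfrak M_k(\Sigma)=\inf_{\hat\Delta\in V_k}\ \sup_{\|\Theta\|_\Sigma\le1}\mathbb E\,\mathcal E(\hat\Delta).$$
Estimators in the infimum may be randomized and may know $\Sigma$. Shrinking an estimator radially into the ball $\|\Delta\|_\Sigma\le1$ increases neither its rank nor its regret. It may therefore be assumed to lie in this ball.

### 2.3 Estimators

Let $\hat{\mathcal L}$ be the empirical squared loss. The *rank-$k$ ERM* minimizes $\hat{\mathcal L}$ over $V_k$. The *star estimator* (Audibert, 2007) first computes the rank-$r$ ERM $\hat A$. It then minimizes $\hat{\mathcal L}$ over the closed set
$$\{a\hat A+B:\ a\in[0,1],\ B\in V_r\}\subset V_{2r}.$$
Either estimator returns zero if a minimizer does not exist.

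## 3 Main Results

### 3.1 Upper bound

**Theorem 1.** Let $\delta\in(0,1)$ and suppose $\nu=(rd+\log(2/\delta))/n\le c$. For every $\Sigma$ and $\Theta$, the following hold with probability at least $1-\delta$.

(a) For $r\le k\le2r$, the rank-$k$ ERM has regret at most $C\min\{\sqrt\nu,\ \kappa r\nu/(k-r)\}$.

(b) The star estimator has regret at most $C\nu$.

Moreover, for all $n\ge rd$, the same bounds with $\nu=rd/n$ hold for $\mathfrak M_k(\Sigma)$ and $\mathfrak M_{2r}(\Sigma)$ respectively.

Here and below, a fraction with denominator zero is $+\infty$.

### 3.2 Lower bound

**Theorem 2.** For all $r,d,n$ as above, there is a positive definite $\Sigma$ such that
$$\mathfrak M_{2r-1}(\Sigma)\ \ge\ \frac1{2000}\sqrt{\frac{rd}{n}} .$$

The well-specified bound $\mathfrak M_k(\Sigma)\ge c\,rd/n$ holds for all $k$ and is recalled in Section 6.5. Together with the two theorems, it gives the worst-case rate at every rank.

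**Corollary 1 (Rank dichotomy).**
$$\sup_\Sigma\mathfrak M_k(\Sigma)\asymp\begin{cases}\sqrt{rd/n},& r\le k\le2r-1,\\ rd/n,& k\ge2r.\end{cases}$$

### 3.3 Isotropic inputs

**Theorem 3.** For $0\le s\le r$,
$$\mathfrak M_{r+s}(I)\asymp\frac{rd}n+\min\Big\{\frac r{\sqrt n},\ \frac{r^2d}{sn}\Big\}.$$

For isotropic inputs, therefore, the rate $rd/n$ holds uniformly in $n$ exactly when $s$ is at least a constant fraction of $r$.

## 4 Worked Example: One Sign

Consider the matrices
$$\begin{pmatrix}tI_r&xI_r\\ xI_r&tI_r\end{pmatrix},\qquad t,x\in\mathbb R .$$
Such a matrix has rank at most $r$ if $x=\pm t$, and rank $2r$ otherwise. A covariance that heavily penalizes all other directions confines an estimator of rank $2r-1$ to a small neighborhood of these two lines. If the target has $t=1/2$ and $x=\pm\beta$, the estimator must commit to a sign, and a wrong sign costs order $\beta$. The sign cannot be detected reliably when $\beta\approx n^{-1/2}$.

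A $d\times d$ matrix has room for only about $d/r$ diagonal copies of this example. The next proposition supplies order $rd$ signs.

Let $\mathcal H=\mathbb R\times\mathbb R^N$ with norm $|(t,x)|^2=t^2+\|x\|_2^2/N$, and let
$$\mathcal Z=\{(t,t\omega):t\in\mathbb R,\ \omega\in\{\pm1\}^N\}\ \cup\ \{(0,x):x\in\mathbb R^N\}.$$

**Proposition 1 (Cube embedding).** There is an integer $N\in[rd/3200,\ rd]$ with the following property. For every $\eta\in(0,1)$ there are a positive definite $\Sigma$ and a linear isometry $J:\mathcal H\to(\mathbb R^{d\times d},\|\cdot\|_\Sigma)$, with adjoint $J^*$, such that:

- **(P1)** For every $\omega\in\{\pm1\}^N$, some matrix of rank $r$ is within $\eta$ of $J(1,\omega)$.
- **(P2)** If $\Delta\in V_{2r-1}$ and $\|\Delta\|_\Sigma\le1$, then $J^*\Delta$ is within $\eta$ of $\mathcal Z$.

## 5 Proof of Theorem 1: Upper Bound

Identify a matrix $H$ with the function $\langle X,H\rangle$. Let $\|\cdot\|$ and $\|\cdot\|_n$ be the population and empirical $L_2$ norms.

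### 5.1 Step 1: Uniform isometry

**Lemma 1.** Let $\mathcal K=\{ay+\langle X,H\rangle:a\in\mathbb R,\ H\in V_{3r}\}$ and $\vartheta=C\sqrt\nu\le1/20$. With probability at least $1-\delta$,
$$|\langle f,g\rangle_n-\langle f,g\rangle|\le\vartheta\|f\|\,\|g\|$$
for all $f,g$ whose linear span is contained in $\mathcal K$.

*Proof.* Write $H=UV^\top$. At a fixed sample point, a member of $\mathcal K$ is a polynomial of degree at most two in $p=6rd+1$ parameters. By Warren (1968), $m\ge p$ such polynomials realize at most $(8em/p)^p$ sign patterns in $\{\pm1\}^m$.

Take $M$ unit vectors of $\mathcal K$ at pairwise distance at least $\alpha\in(0,1]$. They are jointly Gaussian, so any two have opposite signs with probability at least $\alpha/\pi$. By a union bound, some sample of size $m=p+\lceil(2\pi/\alpha)\log M\rceil$ gives them distinct sign patterns. Hence $M\le(8em/p)^p$, which implies $\log M\le Cp\log(e/\alpha)$.

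By Dudley's integral, the unit sphere of $\mathcal K$ has Gaussian width $w\le C\sqrt{rd}$. Gordon's (1988) inequality and Gaussian concentration show that, with probability at least $1-\delta$,
$$\big|\|f\|_n-1\big|\le\big(w+1+\sqrt{2\log(2/\delta)}\big)/\sqrt n$$
on this sphere. This proves the claim for $f=g$. The general case follows because a symmetric bilinear form on a Euclidean plane has the same norm as its quadratic form. ∎

Work on this event from now on. The empirical loss is then coercive on $V_{2r}$, so all the minimizers exist.

### 5.2 Step 2: Basic inequality

Let $A$ be a best rank-$r$ adapter, and let $\hat\Delta$ be either estimator. Put
$$\zeta=y-\langle X,A\rangle,\qquad h=\hat\Delta-A,\qquad \gamma=\hat{\mathcal L}(A)-\hat{\mathcal L}(\hat\Delta)=2\langle\zeta,h\rangle_n-\|h\|_n^2\ge0 .$$
The span of $\zeta$ and $h$ lies in $\mathcal K$. Since $0\in V_r$, we have $\|\zeta\|^2\le2$. Lemma 1 then gives $\|\zeta-h\|^2\le2\cdot\frac{21}{19}$, so $\|h\|\le3$. Applying Lemma 1 again,
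$$\mathcal E(\hat\Delta)=\|h\|^2-2\langle\zeta,h\rangle\le-\gamma+6\vartheta\|h\|.\tag{1}$$

### 5.3 Step 3: The two estimators

**ERM.** Inequality (1) gives regret at most $18\vartheta$. Now suppose $s=k-r\ge1$. The singular value decomposition splits $h$ into $q\le4r/s$ Frobenius-orthogonal pieces $h_i$ of rank at most $s$. Each line $A+\mathbb Rh_i$ lies in $V_k$, so $|\langle\zeta,h_i\rangle_n|\le\sqrt\gamma\,\|h_i\|_n$. Therefore
$$(1-\vartheta)\|h\|^2\le2\langle\zeta,h\rangle_n\le2\sqrt\gamma\sum_i\|h_i\|_n\le2\sqrt{\gamma(1+\vartheta)q\kappa}\,\|h\| .$$
Thus $\gamma\ge\|h\|^2/(5q\kappa)$, and (1) gives regret at most $45q\kappa\vartheta^2$.

**Star estimator.** The midpoint of $A$ and $\hat A$ is feasible, and $\hat{\mathcal L}(\hat A)\le\hat{\mathcal L}(A)$. Hence $\gamma\ge\frac14\|A-\hat A\|_n^2$. The segment from $\hat A$ to $\hat\Delta$ is also feasible, so first-order optimality gives
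$$\gamma\ge\hat{\mathcal L}(\hat A)-\hat{\mathcal L}(\hat\Delta)\ge\|\hat A-\hat\Delta\|_n^2 .$$
Thus $\|h\|_n\le3\sqrt\gamma$ and $\gamma\ge\|h\|^2/10$. By (1), the regret is at most $90\vartheta^2$.

**Expectations.** Shrink the estimator into the unit ball, where regret is at most $4$, and integrate the tail bound. When $n\le Crd$, use the zero estimator, whose regret is at most $1$. ∎

## 6 Proof of Theorem 2: Lower Bound

Steps 1–4 prove Proposition 1, and Step 5 derives the theorem from it. Set
$$b=\lfloor r/20\rfloor,\qquad L=\Big\lfloor\frac{d-2r}{3r}\Big\rfloor,\qquad N=L(b+1)^2 .$$
Since $d\ge5r$, we have $L\ge d/(8r)$. Hence $rd/3200\le N\le rd$.

### 6.1 Step 1: An algebra of nearly invertible matrices

Let $\mathcal R$ be the quantum plane: the real algebra with basis $T^e$, $e\in\mathbb Z_{\ge0}^2$, and product
$$T^eT^{e'}=2^{e_2e_1'}\,T^{e+e'} .$$
Let $\Gamma_h=\{0,\dots,h\}^2$ and $\mathcal R_h=\operatorname{span}\{T^e:e\in\Gamma_h\}$.

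Let $U$ be the $r\times r$ lower shift and $D=\operatorname{diag}(2,4,\dots,2^r)$. Since $DU=2UD$, the formula $\rho(T^e)=U^{e_1}D^{e_2}$ defines an algebra homomorphism $\rho:\mathcal R\to\mathbb R^{r\times r}$.

**Lemma 2.** If $0\ne F\in\mathcal R_h$, then $\operatorname{rank}\rho(F)\ge r-2h$.

*Proof.* Assume $2h<r$, as otherwise there is nothing to prove. Write $\rho(F)=\sum_{a\le h}U^ap_a(D)$, where the polynomials $p_a$ have degree at most $h$ and carry the coefficients of $F$. Take the least $a$ with $p_a\ne0$. Deleting the first $a$ rows and the last $a$ columns leaves a triangular matrix with diagonal entries $p_a(2^i)$, $1\le i\le r-a$. At most $h$ of these vanish. ∎

**Lemma 3.** Let $F_{11},F_{12},F_{21},F_{22}\in\mathcal R_{2b}$, and suppose the block matrix $(\rho(F_{ij}))$ has rank at most $r-1$. Then there are $S_1,S_2\in\mathcal R_{6b}$, not both zero, with
$$F_{i1}S_1+F_{i2}S_2=0\qquad(i=1,2).$$

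*Proof.* The claim is trivial if all $F_{ij}$ vanish. Otherwise permute rows and columns so that $F_{11}\ne0$. The map $(S_1,S_2)\mapsto F_{11}S_1+F_{12}S_2$ sends $\mathcal R_{6b}^2$ into $\mathcal R_{8b}$. Since $2(6b+1)^2>(8b+1)^2$, it has a nonzero kernel element. For this element put $W=F_{21}S_1+F_{22}S_2\in\mathcal R_{8b}$. Then
$$\begin{pmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{pmatrix}\begin{pmatrix}1&S_1\\0&S_2\end{pmatrix}=\begin{pmatrix}F_{11}&0\\F_{21}&W\end{pmatrix}.$$
If $W\ne0$, Lemma 2 shows that the image of the right side under $\rho$ has rank at least $(r-4b)+(r-16b)\ge r$. This contradicts the hypothesis. ∎

### 6.2 Step 2: Many scalar products in one block

For $u\in\mathbb R^{\Gamma_b}$ and $v\in\mathbb R^{\Gamma_{2b}}$ define
$$F_\varepsilon(u)=\sum_{e\in\Gamma_b}\varepsilon^{2|e|^2}u_eT^e,\qquad G_\varepsilon(v)=\sum_{f\in\Gamma_{2b}}\varepsilon^{|f|^2}c_fv_fT^f,$$
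where $|e|^2=e_1^2+e_2^2$ and $c_f=2^{f_1f_2/4}$. The parallelogram identity gives
$$F_\varepsilon(u)F_\varepsilon(u')=G_\varepsilon(u*_\varepsilon u'),\qquad (u*_\varepsilon u')_f=c_f^{-1}\sum_{e+e'=f}2^{e_2e_1'}\varepsilon^{|e-e'|^2}u_eu'_{e'} .\tag{2}$$
The product $*_\varepsilon$ is polynomial in $\varepsilon$. At $\varepsilon=0$ it satisfies
$$(u*_0u')_{2e}=u_eu'_e .\tag{3}$$
In the limit, one matrix product therefore computes $(b+1)^2$ independent scalar products. The next lemma shows that one rank condition constrains each of them separately.

**Lemma 4.** Let $\varepsilon\downarrow0$ along a sequence, and let $v_\varepsilon^{ij}\to v^{ij}$ in $\mathbb R^{\Gamma_{2b}}$ for $i,j\in\{1,2\}$. Suppose the block matrices $(\rho G_\varepsilon(v_\varepsilon^{ij}))$ have rank at most $r-1$. Then
$$v_f^{11}v_f^{22}=v_f^{12}v_f^{21}\qquad\text{for every }f\in\Gamma_{2b}.$$

*Proof.* Fix $f$. The map $\sigma_\varepsilon:T^g\mapsto\varepsilon^{-2\langle f,g\rangle}T^g$ is an automorphism of $\mathcal R$ that preserves each $\mathcal R_h$. It isolates the coefficient at $f$:
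$$\tilde F^{ij}_\varepsilon:=\varepsilon^{|f|^2}\sigma_\varepsilon G_\varepsilon(v_\varepsilon^{ij})=\sum_g\varepsilon^{|g-f|^2}c_g\,(v_\varepsilon^{ij})_g\,T^g\ \longrightarrow\ c_fv_f^{ij}T^f .$$
Apply $\sigma_\varepsilon$ to the relations given by Lemma 3. This yields a nonzero pair $(S_{1,\varepsilon},S_{2,\varepsilon})\in\mathcal R_{6b}^2$ with $\tilde F_\varepsilon^{i1}S_{1,\varepsilon}+\tilde F_\varepsilon^{i2}S_{2,\varepsilon}=0$ for $i=1,2$.

Normalize the pair in a fixed norm and pass to a convergent subsequence. The limit $(S_1,S_2)$ is nonzero and satisfies
$$T^f(v_f^{i1}S_1+v_f^{i2}S_2)=0\qquad(i=1,2).$$
Left multiplication by $T^f$ is injective. Hence the scalar matrix $(v_f^{ij})$ annihilates $(S_1,S_2)$, and so it is singular. ∎

### 6.3 Step 3: A chain of squarings

**The matrices.** Define
$$M_\varepsilon(w)=\begin{pmatrix}tI_r&Q\\P&R\end{pmatrix},$$
padded with zeros to size $d\times d$. All blocks are $r\times r$. They are indexed by $0$ and by the pairs $(\ell,a)$ with $1\le\ell\le L$ and $a\in\{1,2,3\}$. The unpadded size is $(3L+2)r\le d$.

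The block column $P$ and the block row $Q$ consist of the same blocks $P_\iota$, without transposition. Set
$$P_0=z_1I_r,\qquad R_{0,0}=z_2I_r,\qquad P_{(\ell,a)}=\rho F_\varepsilon(u^{\ell,a}),\qquad R_{(\ell,a),(\ell,a')}=\rho G_\varepsilon(v^{\ell,a,a'}).$$
The remaining blocks of $R$ are free.

The parameter $w$ lists $t,z_1,z_2$, the vectors $u^{\ell,a}$ and $v^{\ell,a,a'}$, and the free blocks. It ranges over a finite-dimensional space $\mathcal W$ that does not depend on $\varepsilon$. For $\varepsilon>0$, the linear map $M_\varepsilon$ is injective by Lemma 2.

Let $\mathcal V\subset\mathcal W$ be the set of limits of sequences $w_j$ such that $\operatorname{rank}M_{\varepsilon_j}(w_j)\le2r-1$ for some $\varepsilon_j\downarrow0$. It is closed and invariant under scaling.

**The linear constraints.** Number the pairs $(\ell,e)$, $e\in\Gamma_b$, as $i=1,\dots,N$. Fix $\Lambda\ge4$. Let $\mathcal W_0\subset\mathcal W$ be the subspace on which there are numbers $m_{i,1},\dots,m_{i,6}$ with
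$$u^{\ell,a}_e=m_{i,a},\qquad v^{\ell,a,a'}_{2e}=m_{i,a+a'}\qquad\text{for }i=(\ell,e),\tag{4}$$
$$z_1=m_{1,1},\qquad z_2=m_{1,2},\qquad m_{N,2}=t,\tag{5}$$
$$m_{i+1,1}=\Lambda(m_{i,2}-t),\qquad m_{i+1,2}=\Lambda^2(m_{i,4}-2m_{i,2}+t)\qquad(i<N).\tag{6}$$

Define $\phi:\mathcal W_0\to\mathcal H$ by $\phi(w)=(t,(m_{i,1})_i)$. This map is onto. Indeed, given $(t,x)$, put $x_{N+1}=0$, $m_{i,1}=x_i$ and $m_{i,2}=t+x_{i+1}/\Lambda$, and solve (6) for $m_{i,4}$.

**The orbits.** Consider the equations
$$x_i^2=1+x_{i+1}/\Lambda\quad(1\le i\le N),\qquad x_{N+1}=0.\tag{7}$$
By backward induction, they have exactly one real solution $x^\omega$ with each sign pattern $\omega\in\{\pm1\}^N$, and no others. These solutions satisfy $|x_i^\omega|\le2$, and hence
$$|x_i^\omega-\omega_i|\le|(x_i^\omega)^2-1|\le2/\Lambda .\tag{8}$$

**Lemma 5.**

(a) For every $\omega$ there are $w^\omega\in\mathcal W_0$ and $w_\varepsilon^\omega\in\mathcal W$ such that $\phi(w^\omega)=(1,x^\omega)$, $\operatorname{rank}M_\varepsilon(w_\varepsilon^\omega)=r$, and $w^\omega_\varepsilon\to w^\omega$ as $\varepsilon\to0$.

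(b) If $w\in\mathcal V\cap\mathcal W_0$ has $t\ne0$, then $\phi(w)=t(1,x^\omega)$ for some $\omega$.

*Proof.* (a) Take $t=1$, $z_a=(x_1^\omega)^a$, and $u_e^{\ell,a}=(x_i^\omega)^a$ for $i=(\ell,e)$. Take $v^{\ell,a,a'}=u^{\ell,a}*_\varepsilon u^{\ell,a'}$, and set each free block equal to the corresponding block of $PQ$. By (2), $R=PQ$, so the rank is $r$. All parameters are polynomial in $\varepsilon$. By (3) and (7), their values at $\varepsilon=0$ satisfy (4)–(6).

(b) Rescale $w$ and its approximating sequence so that $t=1$ throughout. Along the sequence, the Schur complement $R-PQ$ has rank at most $r-1$.

Its $(0,0)$ block is $(z_2-z_1^2)I_r$, which must therefore vanish. In the limit, (5) gives $m_{1,2}=m_{1,1}^2$.

By (2), its $((\ell,a),(\ell,a'))$ block is
$$\rho G_\varepsilon\big(v^{\ell,a,a'}-u^{\ell,a}*_\varepsilon u^{\ell,a'}\big).$$
For each $\ell$, apply Lemma 4 at $f=2e$ to the $2\times2$ submatrices formed from these blocks. By (3) and (4), for every $i$, all $2\times2$ minors of the symmetric matrix
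$$E_i=(m_{i,a+a'}-m_{i,a}m_{i,a'})_{a,a'\le3}$$
vanish.

Put $x_i=m_{i,1}$, and suppose $m_{i,2}=x_i^2$, as is known for $i=1$. Then $(E_i)_{11}=0$, so the principal minors force $(E_i)_{12}=(E_i)_{13}=0$. Thus $m_{i,3}=x_i^3$ and $m_{i,4}=x_i^4$. If $i<N$, then (6) gives
$$m_{i+1,2}=\Lambda^2(x_i^2-1)^2=x_{i+1}^2 .$$
By induction, $m_{i,2}=x_i^2$ for all $i$. Now (5) and (6) show that $x$ solves (7). ∎

### 6.4 Step 4: Choosing the covariance

**Lemma 6.** Let $\mathcal C$ be a closed subset of a finite-dimensional space $E$. Let $E_0\subset E$ be a subspace with an inner product, and let $\alpha>0$. The inner product extends to $E$ so that the following holds. For each point of $\mathcal C$ of norm at most $1$, its orthogonal projection onto $E_0$ is within $\alpha$ of a point of $\mathcal C\cap E_0$ of norm at most $1$.

*Proof.* Fix a complement $E_1$ with a Euclidean norm, and put $\|e_0+e_1\|_K^2=\|e_0\|^2+K^2\|e_1\|^2$. Suppose the conclusion fails for every integer $K$. The offending points have $\|e_0\|\le1$ and $e_1\to0$. A subsequence converges to a point of $\mathcal C\cap E_0$ of norm at most $1$, and so do its projections. This is a contradiction. ∎

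*Proof of Proposition 1.* Let $\alpha=\eta/4$ and $\Lambda=4/\alpha$. By (8), $|(1,x^\omega)-(1,\omega)|\le\alpha/2$. Make four choices in order.

1. Choose a linear right inverse $\psi$ of $\phi$. Give $\mathcal W_0=\psi(\mathcal H)\oplus\ker\phi$ an inner product for which the sum is orthogonal and $\psi$ is an isometry. Then $\psi^*=\phi$. Take the inner product so small on $\ker\phi$ that each of the finitely many $w^\omega$ is within $\alpha$ of $\psi(1,\omega)$.

2. Extend the inner product to $\mathcal W$ by Lemma 6, with $\mathcal C=\mathcal V$.

3. Fix $\varepsilon>0$ small enough for two conditions. First, $\|w_\varepsilon^\omega-w^\omega\|\le\alpha$ for all $\omega$. Second, every $w$ in the unit ball with $\operatorname{rank}M_\varepsilon(w)\le2r-1$ is within $\alpha$ of a point of $\mathcal V$ in the unit ball. The second condition holds for all small $\varepsilon$, by compactness and the definition of $\mathcal V$.

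4. Transport the inner product to $M_\varepsilon(\mathcal W)$, and extend it to $\mathbb R^{d\times d}$ by Lemma 6, with $\mathcal C=V_{2r-1}$. This defines $\Sigma$.

Let $J=M_\varepsilon\psi$. The matrix $M_\varepsilon(w_\varepsilon^\omega)$ has rank $r$ and is within $2\alpha$ of $J(1,\omega)$. This is (P1).

For (P2), identify $\mathcal W$ with its image under $M_\varepsilon$. Then $J^*$ is the composition of three contractions: projection onto $\mathcal W$, projection onto $\mathcal W_0$, and $\phi$. Applying choices 4, 3 and 2 in turn shows that $J^*\Delta$ is within $3\alpha$ of $\phi(w)$, for some $w\in\mathcal V\cap\mathcal W_0$ of norm at most $1$. This $w$ has $|t|\le1$. By Lemma 5(b), $\phi(w)$ is within $\alpha$ of $\mathcal Z$. ∎

### 6.5 Step 5: Assouad's lemma and conclusion

The KL divergence between the samples under targets $\Theta$ and $\Theta'$ is $\frac n2\|\Theta-\Theta'\|_\Sigma^2$. Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Chapter 2) give the following statement. Suppose laws indexed by $\tau\in\{\pm1\}^N$ have KL divergence at most $1/32$ between neighbors. Then, for uniform $\tau$, every estimator $\hat\tau$ satisfies
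$$\mathbb E\,d_H(\hat\tau,\tau)/N\ge7/16,\tag{9}$$
where $d_H$ is the Hamming distance.

**Hypotheses.** Put $\beta=\frac18\sqrt{N/n}\le\frac18$, and apply Proposition 1 with $\eta=\beta/64$. Let $\theta_\tau=(\frac12,\beta\tau)$ and $\Theta_\tau=J\theta_\tau$. These targets have norm at most $1$. Neighbors have KL divergence $2n\beta^2/N=1/32$.

**Cost of wrong signs.** With $q=\langle\omega,\tau\rangle/N=1-2d_H(\omega,\tau)/N$,
$$\min_t|(t,t\omega)-\theta_\tau|^2=\tfrac14+\beta^2-\tfrac18(1+2\beta q)^2 .$$
Let $\ell_*$ be the value at $q=1$, attained at $t_*=(1+2\beta)/4$. Then, for all $t,\omega,x$,
$$|(t,t\omega)-\theta_\tau|^2-\ell_*\ge\beta\,\frac{d_H(\omega,\tau)}N,\qquad |(0,x)-\theta_\tau|^2-\ell_*\ge\frac18\ge\beta.\tag{10}$$

**The comparator.** Multiply the matrix in (P1) for $\omega=\tau$ by $t_*\le1$. This shows that
$$\min_{A\in V_r}\|A-\Theta_\tau\|_\Sigma^2\le(\sqrt{\ell_*}+\eta)^2\le\ell_*+3\eta .$$

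**The estimator.** Let $\hat\Delta\in V_{2r-1}$ lie in the unit ball, and let $z$ be a point of $\mathcal Z$ nearest to $J^*\hat\Delta$. If $z=(t,t\omega)$ with $t\neq0$, put $\hat\tau=\omega$. Otherwise put $\hat\tau=(1,\dots,1)$. By (P2) and the bound $|J^*\hat\Delta-\theta_\tau|\le2$,
$$\|\hat\Delta-\Theta_\tau\|_\Sigma^2\ge|J^*\hat\Delta-\theta_\tau|^2\ge|z-\theta_\tau|^2-5\eta .$$
Combining the last two displays with (9) and (10), and averaging over $\tau$,
$$\mathbb E\,\mathcal E(\hat\Delta)\ge\frac7{16}\beta-8\eta\ge\frac\beta4=\frac1{32}\sqrt{\frac Nn}\ge\frac1{2000}\sqrt{\frac{rd}n}.\qquad∎$$

**The well-specified bound.** For any $\Sigma$, take a $\Sigma$-orthonormal basis $B_1,\dots,B_{rd}$ of the matrices supported on the first $r$ rows. The targets $\sum_i\tau_iB_i/(8\sqrt n)$ lie in $V_r$ and in the unit ball, and neighbors have KL divergence $1/32$. Applying (9) to the signs of the estimated coefficients gives
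$$\mathfrak M_k(\Sigma)\ge c\,rd/n\qquad\text{for all }k.\tag{11}$$

## 7 Proof of Theorem 3: Isotropic Inputs

### 7.1 Upper bound

Theorem 1(a) gives the bound $Cr^2d/(sn)$. It remains to find a rank-$r$ estimator with expected regret $O(rd/n+r/\sqrt n)$.

Let $Y=\frac1n\sum_iy_iX_i=\Theta+Z$. Let $\hat P$ project onto the top $r$ left singular vectors of $Y$, and use the estimator $\hat PY$. By orthogonal invariance, assume $\Theta=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$.

Write $\Theta=\|\Theta\|_F\Theta_0$ with $\|\Theta_0\|_F=1$, and separate the component of each $X_i$ along $\Theta_0$. This shows that $Z$ has the law of $a\Theta_0+n^{-1}(\sum_iy_i^2)^{1/2}G$. Here $\mathbb Ea^2\le C/n$, and $G$ is a standard Gaussian matrix independent of the $y_i$. Hence every fixed orthogonal projection $\Pi$ satisfies
$$\mathbb E\|\Pi Z\Pi\|_{\rm op}^2\le C\operatorname{rank}(\Pi)/n.\tag{12}$$

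Let $P$ project onto the first $r$ coordinates. Put $H=\hat P-P$, $\mu=\sigma_r^2$ and $\mathcal D=-\langle H,\Theta^2\rangle$. Then
$$\mathcal E(\hat PY)=\|\hat PZ\|_F^2+\mathcal D,\qquad \mathcal D\le2\langle\Theta H,Z^\top\rangle+r\|Z\|_{\rm op}^2,\tag{13}$$
where the inequality follows from $\langle H,YY^\top\rangle\ge0$. Since $\operatorname{tr}H=0$ and $(H^2)_{ii}=|H_{ii}|$,
$$\mathcal D=\sum_i|\sigma_i^2-\mu|\,(H^2)_{ii}.$$

Let $\Pi$ project onto the coordinates with $\mu/2<\sigma_i^2<2\mu$. Then $\mu\operatorname{rank}\Pi\le2$. All other coordinates satisfy $|\sigma_i^2-\mu|\ge\frac12\max(\sigma_i^2,\mu)$. Consequently
$$\|(I-\Pi)\Theta H\|_F^2\le2\mathcal D,\qquad\|\Pi\Theta H(I-\Pi)\|_F^2\le4\mathcal D,\qquad\|\Pi\Theta H\Pi\|_*\le2r\sqrt{2\mu}.$$
These three matrices sum to $\Theta H$, and each has rank at most $2r$. By (13),
$$\mathcal D\le C\sqrt{r\mathcal D}\,\|Z\|_{\rm op}+Cr\sqrt\mu\,\|\Pi Z\Pi\|_{\rm op}+r\|Z\|_{\rm op}^2 .$$
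It follows that $\mathcal E(\hat PY)\le Cr\|Z\|_{\rm op}^2+Cr\sqrt\mu\,\|\Pi Z\Pi\|_{\rm op}$. Taking expectations with (12) gives the claim.

### 7.2 Lower bound

If $n\le d^2$, then $r/\sqrt n\le rd/n$ and (11) suffices. Assume $n>d^2$, and write $k=r+s$. Use the prior
$$\Theta=\lambda I+\frac a{\sqrt n}G,\qquad 0<\lambda\le\frac1{2\sqrt d},$$
where $G$ is standard Gaussian and $a\le1/4$ is a small absolute constant. The regret equals
$$\big(\|\hat\Delta\|_F^2-2\langle\hat\Delta,\Theta\rangle\big)+\max_{A\in V_r}\big(2\langle A,\Theta\rangle-\|A\|_F^2\big).\tag{14}$$

**First term.** Let $\mathbb X$ be the $n\times d^2$ design matrix, and put $B=(a^2/n)\mathbb X^\top\mathbb X$. Given $\mathbb X$, the posterior mean $\bar G$ of $G$ is centered Gaussian with covariance $B(I+B)^{-1}\preceq\|B\|_{\rm op}I$. Since $n>d^2$, we have $\mathbb E\|B\|_{\rm op}\le Ca^2$. Expectations of convex functions increase with a Gaussian covariance, so $\mathbb E\|\bar G\|_{\rm op}^2\le Ca^2d$.

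For $\hat\Delta\in V_k$, the first term of (14) therefore has expectation at least
$$-k\,\mathbb E\big\|\lambda I+a\bar G/\sqrt n\big\|_{\rm op}^2\ge-k\lambda^2-Ca^2r\lambda\sqrt{d/n}-Crd/n .$$

**Second term.** Let $O$ be the polar factor of the lower-left $(d-r)\times r$ block $G_{21}$ of $G$. Then $\Pi=\frac12\binom{I_r}{O}\binom{I_r}{O}^\top$ is a projection of rank $r$. The standard bound on the expected smallest singular value of a Gaussian matrix gives
$$\mathbb E\langle G,\Pi\rangle=\tfrac12\mathbb E\|G_{21}\|_*\ge\tfrac r2(\sqrt{d-r}-\sqrt r)\ge r\sqrt d/5 .$$
Taking $A=\lambda\Pi$, the second term has expectation at least $r\lambda^2+\frac25ar\lambda\sqrt{d/n}$.

**Conclusion.** For $a$ small enough, the Bayes regret is at least $\frac a5r\lambda\sqrt{d/n}-s\lambda^2-Crd/n$. Choose
$$\lambda=\min\Big\{\frac1{2\sqrt d},\ \frac{ar}{10s}\sqrt{\frac dn}\Big\}.$$

The event $\|\Theta\|_F>1$ requires $\|G\|_F>2\sqrt n$, so it has probability at most $e^{-n/2}$. An estimator in the unit ball has regret at most $(1+\|\Theta\|_F)^2$. By Cauchy–Schwarz, this event contributes at most $C/n$ to the Bayes regret. Hence
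$$\mathfrak M_k(I)\ge c\min\Big\{\frac r{\sqrt n},\frac{r^2d}{sn}\Big\}-C\frac{rd}n .$$
A convex combination of this bound and (11) completes the proof. ∎

## 8 Related Work

### 8.1 LoRA and low-rank estimation

Arunan (2026) treats the well-specified problem, where the minimax rate does not improve once the output rank reaches that of the target.

For misspecified targets, the closest upper bound is due to Law et al. (2021). They bound the in-sample error of rank-constrained least squares by $(\sqrt{\text{approximation error}}+C\sqrt{rd\log n/n})^2$, without eigenvalue conditions on the design. Expanding the square produces a term of order $\sqrt{rd\log n/n}$. Theorem 2 shows that, for random design and up to the logarithm, no estimator of rank below $2r$ avoids such a term.

Koltchinskii et al. (2011) obtain fast oracle inequalities with leading constant one for nuclear-norm penalization. These hold under conditions on the design and do not prescribe the output rank. Liu and Barber (2020) trade extra rank against the condition number in the analysis of iterative thresholding, where the obstacle is optimization. The spectral identity for $\mathcal D$ in Section 7.1 comes from the analysis of PCA; see Reiss and Wahl (2020).

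### 8.2 Aggregation

Slow rates for estimators confined to a non-convex class go back to Lee et al. (1998). Gaïffas and Lecué (2011) show that two elements of a finite dictionary are necessary and sufficient for optimal aggregation. Their lower bound does not cover $V_{2r-1}$, which contains many matrices outside $V_r$, including many averages of two members of $V_r$.

Theorem 1(b) follows the analysis of the star estimator by Liang et al. (2015). Lemma 1 uses the passage from sign patterns to packing numbers due to Dudley (1978). Neither argument is claimed as new.

### 8.3 Ingredients of the construction

Lemma 2 uses Roth's (1991) idea of placing polynomial codes on the diagonals of a matrix. The dimension count in Lemma 3 is the usual proof of the Ore condition for algebras of polynomial growth. The quadratic weights in (2) follow Strassen's (1987) degeneration of matrix multiplication to independent scalar products. Propagation through singular Hankel matrices and the symbolic dynamics of quadratic maps are classical.

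Rank gaps also underlie hardness results for matrix completion (Hardt et al., 2014) and for finding low-rank matrices in a subspace (Guruswami et al., 2026). Those reductions tolerate polynomial losses in size. A tight statistical bound needs a number of signs proportional to the dimension of $V_r$. To my knowledge, Proposition 1 is the first construction that achieves this against rank $2r-1$.

## 9 Discussion and Open Questions

### 9.1 Scope and limitations

The results concern trace regression, which is the linearization of a network around its pretrained weights. The scale is fixed by the signal-to-noise ratio, and no Frobenius radius is imposed on the adapter. The estimators in Theorem 1 are not claimed to be efficiently computable.

The proof of Theorem 2 uses only the second moments of $X$. It therefore applies to any input law with those moments.

The hard covariance depends on $n$ and is very badly conditioned. Strong ill-conditioning is unavoidable. Suppose $n\ge Crd$ and the minimax regret at rank $2r-1$ is of order $\sqrt{rd/n}$. Then Theorem 1(a) forces $\kappa\ge c\sqrt{n/(rd)}$ when $r\ge2$, and Appendix A forces $\log(2\kappa n)\ge cr$.

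### 9.2 Open questions

1. What is the minimax regret at a prescribed condition number? Theorem 3 and Corollary 1 give the two extremes.
2. Does Theorem 2 remain true when every input $X$ has rank one?

## Appendix A: Moderately Conditioned Inputs

**Proposition 2.** For $1\le j\le r$ and every $\Sigma$,
$$\mathfrak M_{2r-j}(\Sigma)\le C\frac{rd}n+C\sqrt{\frac{jd\log(2\kappa n)}n}.$$

*Proof.* Assume both fractions are below a small constant, since otherwise the zero estimator suffices. For an orthogonal projection $\Pi$ of rank $j$, let
$$V(\Pi)=\{A:\operatorname{rank}((I-\Pi)A)\le r-j\}.$$
This is a closed cone in $V_r$, and a sum of two of its members has rank at most $2r-j$.

By a volume bound on $d\times j$ frames, these projections have an operator-norm net $\mathcal N$ of mesh $1/(n\sqrt\kappa)$ with $\log|\mathcal N|\le Cjd\log(2\kappa n)$.

A best rank-$r$ adapter $A$ satisfies $\|A\|_\Sigma\le1$ and lies in some $V(\Pi_*)$. Let $\Pi\in\mathcal N$ be nearest to $\Pi_*$. Then $(I-\Pi_*)A+\Pi A$ lies in $V(\Pi)$ and is within $1/n$ of $A$ in the norm $\|\cdot\|_\Sigma$.

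On half of the sample, run the star estimator over each cone in the net, and shrink the outputs into the unit ball. The proof of Theorem 1(b) applies to any closed cone in $V_r$, with the best member of that cone as comparator. The output for $V(\Pi)$ therefore has expected regret at most $Crd/n$.

Select the output with the least loss on the other half. Given the first half, each residual is a centered Gaussian of variance at most $5$. Bernstein's inequality and a union bound show that selection adds at most $C\sqrt{\log(2|\mathcal N|)/n}$ in expectation. ∎
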